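\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\al}{\alpha_{\rm level}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Testing Whether Two Samples Lie on the Same Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
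\maketitle

\begin{abstract}
The theory of kernel two-sample tests for manifold data assumes that both samples lie on one manifold. We determine how well this assumption can itself be tested. We observe $N$ reference points and a batch of $n\le N$ points on unknown $d$-dimensional submanifolds of $\R^m$ of H\"older order $k>1$. Under the null hypothesis the manifolds coincide, while the two sampling densities are arbitrary apart from upper and lower bounds. We prove that the minimax separation, measured by the $L^r$ distance to the reference manifold, is of exact order $N^{-k/d}n^{-1/d}+n^{-k/d-1/r}$, with no logarithmic factor and no dependence on $m$. This can be polynomially smaller than the error of estimating either manifold. The optimal test screens the batch one point at a time. The main result is that pooling the batch cannot do better, because a change of densities can imitate a displacement of the manifold. For H\"older densities we show that pooling can improve the exponent exactly when $d\ge5$. The improvement comes from an anisotropic kernel that is not positive semi-definite, and it is minimax optimal above an explicit smoothness threshold.
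\end{abstract}

\section{Introduction}

A two-sample problem asks what finitely many observations reveal about the difference between two distributions. We observe independent samples in $\R^m$,
\begin{equation}\label{eq:setup}
x_i\sim P,\ i=1,\dots,N,\ {\rm i.i.d.},\qquad y_j\sim Q,\ j=1,\dots,n,\ {\rm i.i.d.},\qquad n\le N,
\end{equation}
and regard $X=\{x_i\}$ as a reference set and $Y=\{y_j\}$ as a new batch. Cheng and Xie \cite{CX} studied the case where $P$ and $Q$ have densities $p$ and $q$ on one $d$-dimensional manifold. They showed that the power of a kernel test of $p=q$ is governed by $d$ rather than $m$, and that the kernel need not be positive semi-definite (PSD).

Their motivating application, out-of-distribution testing, also raises a question that their model leaves out. A batch can differ from the reference data in two ways. It may consist of the same objects in other proportions, as when the rotated digit images of \cite{CX} have a new distribution of angles. It may also leave the data manifold, as when the digit is slightly deformed. Reweighting the reference data can correct the first change but not the second, and a test of $P=Q$ rejects in both cases. We therefore let $P$ and $Q$ live on unknown manifolds $\calM$ and $\calN$, and test
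\begin{equation}\label{eq:null}
H_0:\ \calM=\calN,\qquad\text{with $p$ and $q$ unknown and possibly different.}
\end{equation}
Equivalently, we test the standing assumption of \cite{CX}. Two questions guide the paper.

\begin{question}\label{q1}
How small a departure from the data manifold can be detected when the densities are arbitrary? Can a statistic that pools the batch detect departures that none of its points reveals alone?
\end{question}

\begin{question}\label{q2}
Does regularity of the densities make the manifolds easier to compare, and if so, which kernels take advantage of it?
\end{question}

We answer Question \ref{q1} up to constant factors. Suppose the manifolds have H\"older order $k>1$ and dimension $d\ge2$, and a fraction $\rho$ of $Q$ lies at distance at least $\epsilon$ from $\calM$. In the natural range of $(\rho,\epsilon)$, the detection boundary is
\begin{equation}\label{eq:boundary}
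n\,\rho\,\min\{1,N^k\epsilon^d\}\sim1 .
\end{equation}
Above it, a test that examines each $y_j$ separately succeeds (Theorem \ref{thm:power}). Below it, every test fails (Theorem \ref{thm:lower}). This gives the minimax rate in every $L^r$ distance (Corollary \ref{cor:rate}). For $N=n$ and the root mean square distance the rate is $n^{-(k+1)/d}$, whereas each manifold can only be estimated to accuracy $n^{-k/d}$.

The lower bound is the main contribution. Close to the boundary \eqref{eq:boundary}, only a bounded number of points of $Y$ are visibly off the manifold. All the other displaced points carry weak evidence, and one expects it to accumulate in an average. We show that bounded densities can counterfeit this evidence in the joint law of the entire data set.

The answer to Question \ref{q2} shows that the densities are indeed the obstacle. Suppose they are H\"older of order $\beta>0$, as in \cite{CX}. For $d\le4$ the exponent does not change. For $d\ge5$, a kernel statistic that pools the batch gains a power of $n$ (Theorem \ref{thm:smooth}). For $N=n$ and the root mean square distance it attains
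\[
n^{-\frac kd-\frac{k}{d+4k-4}}\qquad\text{when}\quad \beta\ge\beta_*:=\frac{(k-1)d}{2d+4k-4},
\]
and this rate is optimal (Theorem \ref{thm:smooth-lower}). The kernel is anisotropic and non-PSD, two directions suggested in \cite{CX}. As $\beta\to0$, the minimax exponent returns to $(k+1)/d$. We do not determine it for $0<\beta<\beta_*$.

Earlier work on two-sample testing mostly concerns the null $P=Q$. The Maximum Mean Discrepancy (MMD) test \cite{Gretton} is minimax optimal for smooth Euclidean densities \cite{LY}, and \cite{CX,WCZLX} treat densities on a common manifold. Anisotropic kernels were used for this null in \cite{CCC}. Tang and Yang \cite{TY} obtained minimax rates for estimating a distribution on an unknown manifold, under losses that control the average distance between supports, and applied them to two-sample testing. Fefferman, Mitter and Narayanan \cite{FMN} test whether one sample is near some manifold. To our knowledge, the best previous guarantee for \eqref{eq:null} comes from estimating $\calM$ \cite{GPVW,AL}. It requires $\epsilon\gtrsim N^{-k/d}$, up to logarithms, however large the batch is.

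Several of our tools come from regression with random design. Gao and Han \cite{GH} used unusually close pairs from two samples to estimate treatment effects. Dobriban, Mukherjee, Robins and Wang \cite{DMRW} combined close pairs with a polynomial approximation at a coarser scale to estimate a variance, and our tests have the same two-scale form. The second-order bias of projection kernels is from \cite{RLTV}. Lower bounds that couple a nuisance parameter with the regression function go back at least to \cite{RTLV}. The closest precedent is the work of Aronow and Lopatto \cite{AroL} on variance estimation under a rough design. We also use the classical device of splitting a signed measure into two priors \cite{LNS}, and the tensor algebra of \cite{V}. What is new here is the representation of an exact interpolant of the sample as a signed mixture of likelihood ratios, with a cost small enough to lose only a constant factor.

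Section \ref{sec:prelim} sets up the problem. Section \ref{sec:theory} treats arbitrary bounded densities and Section \ref{sec:smooth} treats H\"older densities. Open problems are collected in Section \ref{sec:discussion}, and the proofs are in Appendix \ref{sec:proofs}.

\begin{table}[t]
\centering\small
\caption{Main notation}\label{tab:notation}
\begin{tabular}{ll|ll}
\hline
$m,\ d$ & ambient and intrinsic dimensions & $D_r$ & $L^r(Q)$ distance to $\calM$\\
$N,\ n$ & sizes of $X$ and $Y$ & $\epsilon_r^*$ & minimax separation in $D_r$\\
$\calM,\ \calN$ & supports of $P$ and $Q$ & $f,\ g$ & local graphs of $\calM$ and $\calN$\\
$k,\ \beta$ & orders of manifolds and densities & $b$ & side of a cell, $b\sim N^{-1/d}$\\
$\calP_0,\ \calP_\beta$ & bounded and H\"older density models & $\gamma$ & kernel bandwidth, $\gamma\le b$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

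\subsection{Cross-sample kernel statistics}

The MMD is designed to respond to any difference between $P$ and $Q$, so it is not centered under \eqref{eq:null}. We use only pairs from different samples. Split $X$ into blocks $X^{(1)},X^{(2)},X^{(3)}$ of size $N'=\lfloor N/3\rfloor$. A kernel $K$ is built from the first two blocks, and the statistic is
\begin{equation}\label{eq:stat}
\widehat T[K]=\frac1{N'n}\sum_{x\in X^{(3)}}\sum_{y\in Y}K(x,y).
\end{equation}

\subsection{Test level and power}

Fix $\al\in(0,1/3)$ and a class $\calP$ of distributions. A test has level $\al$ if it rejects with probability at most $\al$ for all $P,Q\in\calP$ with the same support. For $1\le r\le\infty$, we measure departures by the one-sided Chamfer distance
\[
D_r(P,Q)=\|\dist(\cdot,\calM)\|_{L^r(Q)} .
\]
The minimax separation $\epsilon_r^*(\calP)$ is the infimum of those $\epsilon$ for which some test of level $\al$ has power at least $1-\al$ against all $P,Q\in\calP$ with $D_r(P,Q)\ge\epsilon$.

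\subsection{H\"older classes and notations}

For $s>0$ let $\underline s=\lceil s\rceil-1$. For a vector-valued map $f$ on a convex subset of $\R^d$, define, with operator norms,
\[
\|f\|_{\calH^s}=\max_{l\le\underline s}\sup_u\|D^lf(u)\|+\sup_{u\ne u'}\frac{\|D^{\underline s}f(u)-D^{\underline s}f(u')\|}{|u-u'|^{s-\underline s}} .
\]
On a cube of side $h$, a Taylor polynomial of degree $\underline s$ approximates $f$ within $C\|f\|_{\calH^s}h^s$. If $s>1$, its derivative approximates $Df$ within $C\|f\|_{\calH^s}h^{s-1}$. Polynomials $\pi$ of bounded degree on that cube satisfy Markov's inequality
\begin{equation}\label{eq:markov}
\sup\|D\pi\|\le Ch^{-1}\sup|\pi| .
\end{equation}
These facts follow from their scalar versions by projecting on unit vectors, so the constants do not involve the dimension of the target.

Table \ref{tab:notation} lists the main symbols. Positive constants $c,C$ may change from line to line. They depend only on $d,k,\beta,\al$ and the constant $L$ below, and never on $m,N,n$. We write $a\sim a'$ for $ca'\le a\le Ca'$. All results assume that $n$ exceeds such a constant. The Hausdorff distance is $d_H$, and $\|\cdot\|$ applied to a signed measure is its total variation norm.

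\section{Theoretical properties of tests for a common manifold}\label{sec:theory}

We first state the model and construct the test. We then bound its errors and show that it cannot be improved.

\subsection{Data on two manifolds}

Fix $d\ge1$, a real number $k>1$, and $L\ge1$. The following assumptions apply to both $(\calM,p)$ and $(\calN,q)$.

\begin{assumption}[Data manifold]\label{as:M}
$\calM\subset\R^m$ is a compact $d$-dimensional submanifold without boundary. For every $x\in\calM$ there is a map $\varphi_x$ from $\{h\in T_x\calM:|h|\le1/L\}$ to $(T_x\calM)^\perp$ with $\varphi_x(0)=0$, $D\varphi_x(0)=0$ and $\|\varphi_x\|_{\calH^k}\le L$. The image of $\Theta_x(h):=x+h+\varphi_x(h)$ lies in $\calM$ and contains $\calM\cap B(x,1/L)$.
\end{assumption}

\begin{assumption}[Data density]\label{as:p}
$P$ has a density $p$ with respect to the volume measure of $\calM$, and $1/L\le p\le L$.
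\end{assumption}

Let $\calP_0$ be the class of such distributions. For $0<\beta\le k-1$, let $\calP_\beta$ be the subclass in which $\|p\circ\Theta_x\|_{\calH^\beta}\le L$ for all $x$. For lower bounds the class must not be degenerate, so they assume $m\ge d+1$ and $L\ge L_0(d,k)$ throughout.

\subsection{Local coordinates and the screening kernel}\label{sec:test}

Put $\theta=1/(100\sqrt d)$. Fix $R\le1/(2L)$ so small that Assumption \ref{as:M} forces $\|D\varphi_x(h)\|\le\theta/5$ for $|h|\le2R$. Let $\tau=R/(4\sqrt d)$, $\eta=\theta R/6$ and $\Omega=[-\tau,\tau]^d$.

\medskip\noindent{\it Step 1 (charts).} Reject if $d_H(X^{(1)},Y)>\eta$. Choose a maximal $\tau/4$-separated subset of $X^{(1)}$. For each of its points $a$, choose a $d$-dimensional subspace $H\cong\R^d$ such that all points of $X^{(1)}\cap B(a,2R)$ are at distance less than $\theta R/2$ from $a+H$. The tangent space qualifies and the condition is open, so $H$ can be taken from a fixed countable dense family. The associated \emph{chart} is
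\[
\{a+u+v:\ u\in\Omega\subset H,\ v\in H^\perp,\ |v|\le\tau\},
\]
with coordinates $(u,v)$. We speak of the \emph{regular case} when $X^{(1)}$ is $\eta$-dense in $\calM$ and $d_H(\calM,\calN)\le2\eta$.

\begin{lemma}[Charts]\label{lem:chart}
Let $P,Q\in\calP_0$. With probability at least $1-Ce^{-cn}$, $X^{(1)}$ is $\eta$-dense in $\calM$ and $Y$ is $\eta$-dense in $\calN$. On this event, Step 1 does not reject if $\calM=\calN$, and it rejects if $d_H(\calM,\calN)>2\eta$.

In the regular case there are at most $C$ charts, and they cover $\calN$. In each chart, $\calM$ and $\calN$ are the graphs of maps $f$ and $g$ on $\Omega$ with $\calH^k$ norms at most $C$. The restrictions of $P$ and $Q$ to the chart have densities in $u$ between $c$ and $C$. If $P,Q\in\calP_\beta$, these densities have $\calH^\beta$ norms at most $C$.
\end{lemma}

Within a chart we denote these densities again by $p$ and $q$, and write $\delta=g-f$.

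\medskip\noindent{\it Step 2 (pilot fit).} In each chart, partition $\Omega$ into congruent cubes, called \emph{cells}, of side $b\in[b_0N^{-1/d},2b_0N^{-1/d}]$. Divide each cell into $s_0^d$ congruent subcubes. A cell is \emph{good} if each subcube contains the $u$-coordinate of a point of $X^{(2)}$ in the chart. On a good cell, keep one such point per subcube, and let $\widehat f$ be their least squares polynomial fit of degree $\underline k$. The \emph{residual} of a point $(u,v)$ is $z=v-\widehat f(u)$.

\begin{lemma}[Pilot fit]\label{lem:pilot}
There are constants $s_0$, $b_0$ and $\Lambda\ge1$ such that, in the regular case, each cell is good with probability at least $1-\al/10$, and $f-\widehat f$ is $\Lambda b^{k-1}$-Lipschitz on every good cell.
\end{lemma}

\noindent{\it Step 3 (screening).} For points $x,y$ of a chart with coordinates and residuals $(u,z)$ and $(u',z')$, let
\[
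K^{\rm scr}(x,y)={\bf 1}\{u,u'\text{ lie in one good cell and }|z-z'|>\Lambda b^{k-1}|u-u'|\},
\]
and set $K^{\rm scr}=0$ outside the chart. Reject if $\widehat T[K^{\rm scr}]>0$ in some chart.

\subsection{Test level and power}

Although $\widehat f$ has error of order $b^k$, the manifold is known much more precisely next to a reference point. A point at distance $\epsilon<b^k$ from $\calM$ is exposed once a reference point falls within about $\epsilon/b^{k-1}$ of it, which has probability of order $N^k\epsilon^d$. This leads to the quantity
\[
I(P,Q)=n\,\E_{y\sim Q}\min\{1,N^k\dist(y,\calM)^d\}.
\]

\begin{theorem}[Power of screening]\label{thm:power}
Let $P,Q\in\calP_0$. The test of Steps 1--3 rejects with probability at most $Ce^{-cn}$ if $\calM=\calN$. In general it rejects with probability at least $1-Ce^{-cI(P,Q)}$.
\end{theorem}

\subsection{Lower bound and the minimax rate}\label{sec:lower}

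The converse rests on a statement about one cell, rescaled to $[0,1]^d$. Let $\calX=[0,1]^d\times\{0,1\}$. A point $x=(u,\iota)$ has a position $u$ and a label $\iota$, which is $0$ for the reference set and $1$ for the batch. Let $\mu$ be the measure on $\calX$ with constant density $\mu_\iota\in(0,1]$ on label $\iota$.

Put $\bar k=\lceil k\rceil+d+2$. Let $(\mathsf f_\nu)$ enumerate the functions $(1+|\mathsf n|)^{1-\bar k}\cos(\mathsf n\cdot u)$ and $(1+|\mathsf n|)^{1-\bar k}\sin(\mathsf n\cdot u)$, $\mathsf n\in\mathbb Z^d$. For a bounded sequence $\xi$ set $F_\xi=\sum_\nu\xi_\nu\mathsf f_\nu$, so that $\|F_\xi\|_{\calH^k}\le C\|\xi\|_\infty$. Let $\Psi$ be the law of an i.i.d.\ sequence with density $\psi^4$, where $\psi\ge0$ is a fixed smooth function supported in $(-1,1)$. We compare two kinds of data:
\begin{itemize}
\item For a \emph{weight} $w:\calX\to[1/2,2]$, let $\Pr_{\xi,w}$ be the law of $\{(x,F_\xi(u)):x\in\omega\}$, where $\omega$ is a Poisson process of intensity $w\mu$. The two samples lie on one graph and may have different densities.
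\item Let $\Pr^{(t)}$ be the law of $\{(x,F_\xi(u)+t\iota):x\in\omega\}$, where $\xi\sim\Psi$ and $\omega$ is an independent Poisson process of intensity $\mu$. The densities are uniform and the graphs are $t$ apart.
\end{itemize}

\begin{proposition}[Reweighting imitates displacement]\label{prop:mask}
Let $d\ge2$ and $0<t\le1$. There is a signed measure $\Sigma$ on pairs $(\xi,w)$ with $\|\xi\|_\infty\le1$, of total mass $1$, such that
\[
\|\Sigma\|\le C,\qquad \Big\|\int\Pr_{\xi,w}\,d\Sigma-\Pr^{(t)}\Big\|\le C\mu_1t^d .
\]
\end{proposition}

For $\mu_0\sim1$, the error has the order of the probability that two points with different labels are within distance $t$. This is the event that screening looks for.

The idea is as follows. If the null hypothesis could be chosen after seeing $\omega$, it would pass one smooth function through both samples. It must be chosen beforehand, but the likelihood ratio of a weight is proportional to $\prod_{x\in\omega}w(x)$. Signed mixtures of these products can reproduce the interpolant as a function of the whole configuration $\omega$.

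\begin{theorem}[No test improves on screening]\label{thm:lower}
Let $d\ge2$. There is $c>0$ with the following property. Suppose that $0<\rho\le c$, $0<\epsilon\le c\rho^{k/d}$ and
\[
n\,\rho\,\min\{1,N^k\epsilon^d\}\le c .
\]
Then every test of level $\al$ on $\calP_0$ has power at most $2\al$ against some $P,Q\in\calP_0$ with $Q\{\dist(\cdot,\calM)\ge\epsilon\}\ge\rho$.
\end{theorem}

The condition $\epsilon\le c\rho^{k/d}$ only says that a smooth bump of height $\epsilon$ fits on a region of mass $\rho$. Theorems \ref{thm:power} and \ref{thm:lower} establish the boundary \eqref{eq:boundary}.

\begin{corollary}[Minimax rate]\label{cor:rate}
For all $d\ge1$, $k>1$ and $1\le r\le\infty$,
\[
\epsilon_r^*(\calP_0)\sim N^{-k/d}n^{-1/d}+n^{-k/d-1/r}.
\]
The test of Steps 1--3 attains this rate for all $r$ simultaneously.
\end{corollary}

\begin{remark}[The two terms]
The first term is the limit for displacements spread over the manifold. The second comes from a single bump of $\calN$ that the batch misses. For $N=n$ the rate is $n^{-k/d-1/\max\{d,r\}}$.
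\end{remark}

\section{Theoretical extensions to H\"older densities}\label{sec:smooth}

We now take $P,Q\in\calP_\beta$ with $0<\beta\le k-1$. The null hypothesis still allows $p\ne q$.

\subsection{An anisotropic non-PSD kernel}

Divide each cell into congruent cubes of side $\gamma$, called \emph{bins}. Across a bin in a good cell, the residuals of points of $\calM$ vary by at most a constant times
\[
\gamma_\perp:=\gamma b^{k-1},
\]
which is much smaller than $\gamma$. Let $\Pi_\gamma(u,u')$ be the kernel of the $L^2(\Omega)$ projection onto functions that are polynomials of degree at most $3\underline k$ on each bin. It vanishes unless $u$ and $u'$ share a bin, and $|\Pi_\gamma|\le C\gamma^{-d}$. Define
\begin{equation}\label{eq:kernel}
K_\gamma(x,y)=\Pi_\gamma(u,u')\,|z-z'|^2
\end{equation}
for points of the chart that lie over good cells, and $K_\gamma=0$ otherwise. This kernel vanishes on the diagonal, so it is not PSD. Its oscillation in $(u,u')$ cancels the contribution of the pilot error.

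\begin{lemma}[Mean and deviation]\label{lem:moments}
In the regular case, fix a chart and condition on $X^{(1)}$ and $X^{(2)}$. For $A_1\ge0$, let $\mathcal B$ be the union of the bins in good cells on which $\sup|\delta|\le A_1\gamma_\perp$. Let $\widehat T_{\mathcal B}$ be the contribution of these bins to $\widehat T[K_\gamma]$. Then, with $C$ depending also on $A_1$,
\[
\Big|\E\widehat T_{\mathcal B}-\int_{\mathcal B}|\delta|^2pq\Big|\le C(\gamma^k+\gamma_\perp\gamma^\beta)^2,
\qquad
{\rm Var}(\widehat T_{\mathcal B})\le\frac{C\gamma_\perp^4}{Nn\gamma^d}.
\]
\end{lemma}

Balancing the two bounds leads to the choice
\begin{equation}\label{eq:gamma}
\gamma\sim\min\big\{N^{-1/d}n^{-1/(d+4k-4)},\ (Nn)^{-1/(d+4\beta)}\big\},\qquad
\epsilon_\gamma:=\gamma_\perp(Nn\gamma^d)^{-1/4}.
\end{equation}

\noindent{\it Step 4 (pooling).} Reject if $\widehat T[K_\gamma]>t_{\rm thres}:=C_{\rm thres}\,\epsilon_\gamma^2$ in some chart.

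\begin{theorem}[Power of the pooled test]\label{thm:smooth}
Let $d\ge5$ and $1\le r\le2$. For a suitable constant $C_{\rm thres}$, the test of Steps 1--4 has level $\al$ on $\calP_\beta$. Its power is at least $1-\al$ against all $P,Q\in\calP_\beta$ with
\[
D_r(P,Q)\ge C\Big(N^{-\frac kd}n^{-\frac k{d+4k-4}}+N^{-\frac{k-1}d}(Nn)^{-\frac{1+\beta}{d+4\beta}}+n^{-\frac kd-\frac1r}\Big).
\]
If $\beta\ge\beta_*$, the middle term can be dropped.
\end{theorem}

For every $\beta>0$, the first two terms are smaller than $N^{-k/d}n^{-1/d}$ by a power of $n$. The threshold $\beta_*$ is low: for $k=2$ it is below $1/2$ in every dimension.

\subsection{Lower bounds}

\begin{theorem}\label{thm:smooth-lower}
Let $1\le r\le2$.
\begin{enumerate}
\item[(i)] If $d\ge5$, then
\[
\epsilon_r^*(\calP_\beta)\ge c\big(N^{-k/d}n^{-k/(d+4k-4)}+n^{-k/d-1/r}\big).
\]
Hence this is the exact order of $\epsilon_r^*(\calP_\beta)$ for $\beta\ge\beta_*$.
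\item[(ii)] If $d\le4$, then $\epsilon_r^*(\calP_\beta)\ge c_\varsigma n^{-\varsigma}\epsilon_r^*(\calP_0)$ for every $\varsigma>0$.
\item[(iii)] Let $d\ge2$ and $N=n$. For every $\varsigma>0$ there is $\beta>0$ such that $\epsilon_r^*(\calP_\beta)\ge n^{-(k+1)/d-\varsigma}$ for all large $n$.
\end{enumerate}
\end{theorem}

Part (iii) shows that the obstruction in Theorem \ref{thm:lower} is not caused by discontinuous densities. For $d\ge5$, the exponent for comparing two manifolds depends on the H\"older order of the densities, although the exponent $k/d$ for estimating a manifold does not.

\section{Discussion}\label{sec:discussion}

When the densities are only bounded, the best test for a common manifold is a pointwise check against the reference data, and the batch helps only by offering more points to check. Polynomial gains from averaging require both regular densities and $d\ge5$.

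Several questions remain. For $d\ge5$ and $0<\beta<\beta_*$ our bounds do not match, and for $d\le4$ we have not excluded a subpolynomial gain from regular densities. The tests use $d$, $k$ and $L$, and Step 4 uses $\beta$. Since the samples are not exchangeable under \eqref{eq:null}, permutation calibration does not apply, and a data-driven threshold would be valuable. Finally, we have assumed noiseless data on manifolds without boundary. Theorem \ref{thm:lower} continues to hold if independent noise is added to the points, but the optimal rate in that setting is not determined here.

\begin{thebibliography}{99}\small
\bibitem{AL} E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.}, 47, 2019.
\bibitem{AroL} P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
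\bibitem{CCC} X. Cheng, A. Cloninger and R. R. Coifman. Two-sample statistics based on anisotropic kernels. \emph{Inf. Inference}, 9, 2020.
\bibitem{CX} X. Cheng and Y. Xie. Kernel two-sample tests for manifold data. \emph{Bernoulli}, 30(4):2572--2597, 2024. arXiv:2105.03425.
\bibitem{DMRW} E. Dobriban, R. Mukherjee, J. M. Robins and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.
\bibitem{FMN} C. Fefferman, S. Mitter and H. Narayanan. Testing the manifold hypothesis. \emph{J. Amer. Math. Soc.}, 29, 2016.
\bibitem{GH} Z. Gao and Y. Han. Minimax optimal nonparametric estimation of heterogeneous treatment effects. \emph{NeurIPS}, 2020.
\bibitem{GPVW} C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. \emph{Ann. Statist.}, 40, 2012.
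\bibitem{Gretton} A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf and A. Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 13, 2012.
\bibitem{IS} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem{LY} T. Li and M. Yuan. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{RLTV} J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS, 2008.
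\bibitem{RTLV} J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. \emph{Electron. J. Stat.}, 3, 2009.
\bibitem{TY} R. Tang and Y. Yang. Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. \emph{Ann. Statist.}, 51, 2023. arXiv:2202.09030.
\bibitem{V} N. Th. Varopoulos. Tensor algebras and harmonic analysis. \emph{Acta Math.}, 119, 1967.
\bibitem{WCZLX} J. Wang, M. Chen, T. Zhao, W. Liao and Y. Xie. A manifold two-sample test study: integral probability metric with neural networks. \emph{Inf. Inference}, 12, 2023. arXiv:2205.02043.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Upper bounds in Section \ref{sec:theory}}

\begin{proof}[Proof of Lemma \ref{lem:chart}]
The assumptions give $P(B(x,s))\ge cs^d$ for $x\in\calM$ and $s\le R$, and likewise for $Q$. Hence subsets separated at a fixed scale have bounded size. This bounds the number of charts, and a union bound over an $\eta/2$-net proves the first claim. The claims about Step 1 follow from the triangle inequality.

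In the regular case, every point of $\calM\cup\calN$ is within $3\eta=\theta R/2\le\tau/4$ of $X^{(1)}$, so the charts cover both manifolds. Fix a chart $(a,H)$ and let $\mathcal S$ be either manifold. Then $\mathcal S\cap B(a,R)$ lies within $\theta R$ of $a+H$, and some $x\in\mathcal S$ has $|x-a|\le\theta R$. Let $\pi_H$ and $\pi_\perp$ be the projections on $H$ and $H^\perp$. For $h\in T_x\mathcal S$ with $|h|\le R/2$ we have $\Theta_x(h)\in B(a,R)$. When $|h|=R/2$, it follows that
\[
|\pi_\perp h|\le|\pi_\perp(\Theta_x(h)-a)|+|x-a|+|\varphi_x(h)|\le5\theta|h| .
\]
Thus $G(h)=\pi_H(\Theta_x(h)-a)$ is a $\theta$-Lipschitz perturbation of a linear map with singular values in $[1-5\theta,1]$. It is injective on $\{|h|\le R\}$. By the contraction principle, the image of $\{|h|\le R/2\}$ contains $\{|u|\le R/4\}\supset\Omega$.

The map $\pi_\perp(\Theta_x\circ G^{-1}-a)$ is bounded by $\theta R\le\tau$ on $\Omega$, so its graph lies in the chart. Every point of $\mathcal S$ in the chart is within $R$ of $x$, so it lies on this graph by injectivity. The inverse function theorem in dimension $d$ and the chain rule bound the $\calH^k$ norm, independently of $m$. The density in $u$ is the original density times the Jacobian, which for $\calM$ is $\det(I+Df^TDf)^{1/2}$. The Jacobian is at least $1$ and is bounded in $\calH^{k-1}$. This gives the remaining claims.
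\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
By \eqref{eq:markov}, we can fix $s_0$ so that the supremum over a cell of a polynomial of degree $\underline k$ is at most twice its maximum over any set that meets all subcubes. Let $\pi$ be a Taylor polynomial of $f$ on a good cell. Least squares is an orthogonal projection, so $\sum|\widehat f-\pi|^2\le\sum|f-\pi|^2\le Cb^{2k}$, with sums over the retained points. Therefore $\sup|\widehat f-\pi|\le Cb^k$, and \eqref{eq:markov} gives $\|D(f-\widehat f)\|\le\Lambda b^{k-1}$. A cell fails to be good with probability at most $s_0^d\exp(-c(b_0/s_0)^d)$, which is small for large $b_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
If $f=g$, then Step 3 never rejects, by Lemma \ref{lem:pilot}. Lemma \ref{lem:chart} then gives the first claim. Since $I(P,Q)\le n$, it also reduces the second claim to the regular case. Condition on $X^{(1)}$, fix a chart, and put
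\[
t(u)=\min\{1,|\delta(u)|/b^k\},\qquad I_{\rm ch}=n\int_\Omega t^d .
\]
The point $(u,g(u))$ is within $|\delta(u)|$ of $\calM$, so $I(P,Q)\le C\max I_{\rm ch}$, the maximum being over charts. It suffices to prove
\begin{equation}\label{eq:chartpower}
\Pr[\widehat T[K^{\rm scr}]=0]\le Ce^{-cI_{\rm ch}} .
\end{equation}

Call $u$ \emph{exposed} if its cell is good and contains the coordinate $u'$ of a point of $X^{(3)}$ with $|u-u'|<b\,t(u)/(3\Lambda)$. A point of $Y$ over an exposed $u$ causes rejection, because
\[
|z-z'|\ge|\delta(u)|-\Lambda b^{k-1}|u-u'|>\Lambda b^{k-1}|u-u'| .
\]
Except with probability $Ce^{-cN}$, the blocks $X^{(2)}$ and $X^{(3)}$ contain independent Poisson processes of intensity $N'P/2$. Adding points only enlarges the exposed set, so we may use the exposed set $U$ of these processes. Then $\Pr[u\in U]\ge c\,t(u)^d$. The variable $n\int_Uq$ is a sum over cells of independent terms with values in $[0,Cnb^d]\subset[0,C]$. Hence the probability that $Y$ misses $U$ is at most
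\[
\E\exp\Big(-n\int_Uq\Big)\le\exp\Big(-cn\,\E\int_Uq\Big)\le e^{-cI_{\rm ch}} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:remez}
There are constants $C_0,c_0$ such that, if $B\subset\Omega$ is a cube of side $h$ and $S:=\sup_B|\delta|\ge C_0h^k$, then $|\delta|\ge S/4$ on a subset of $B$ of measure at least $c_0h^d$.
\end{lemma}

\begin{proof}
For large $C_0$, a Taylor polynomial is within $S/8$ of $\delta$ on $B$. By \eqref{eq:markov} it is $CS/h$-Lipschitz. Its norm is therefore at least $S/2$ within distance $ch$ of a maximizer of $|\delta|$.
\end{proof}

\begin{proof}[Proof of the upper bound in Corollary \ref{cor:rate}]
Again we may assume the regular case. By \eqref{eq:chartpower}, there is a constant $A_0$ such that Step 3 rejects with probability at least $1-\al/2$ if some chart has $I_{\rm ch}>A_0$. Suppose instead that $I_{\rm ch}\le A_0$ in every chart. Then $\{|\delta|>b^k\}$ has measure at most $A_0/n$. Lemma \ref{lem:remez}, applied to cubes of side $(2A_0/(c_0n))^{1/d}$, gives $\sup|\delta|\le Cn^{-k/d}$. Consequently
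\begin{equation}\label{eq:split}
\|\delta\|_{L^r}\le b^k\|t\|_{L^r}+Cn^{-k/d-1/r}.
\end{equation}
Since $t\le1$ and $\int t^d\le A_0/n$, we have $\|t\|_{L^r}\le Cn^{-1/\max\{d,r\}}$. Summing over charts gives $D_r\le C(N^{-k/d}n^{-1/d}+n^{-k/d-1/r})$. Any larger departure is therefore detected.
\end{proof}

\subsection{Proof of Proposition \ref{prop:mask}}

Here $\omega$ is a Poisson process of intensity $\mu$, and $w^\omega=\prod_{x\in\omega}w(x)$. We use two standard facts \cite{LP}. The process of intensity $w\mu$ has density $e^{-\int(w-1)d\mu}w^\omega$ with respect to the law of $\omega$. The Mecke formula states that, for $\Phi\ge0$,
\[
\E\sum_{x_1,\dots,x_l\in\omega\ {\rm distinct}}\Phi(x_1,\dots,x_l,\omega)=\int\E\,\Phi(x_1,\dots,x_l,\omega\cup\{x_1,\dots,x_l\})\,d\mu^{\otimes l}.
\]
A measure on functions always means a measure on a parameter space that indexes a jointly measurable family of functions. We say that $v\in\ell^1$ \emph{fits} $\omega$ if $F_v(u)=t\iota$ for every $(u,\iota)\in\omega$.

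The first lemma reduces the proposition to finding a fitting sequence that is a signed mixture of the products $w^\omega$.

\begin{lemma}\label{lem:reduce}
Let $M\ge1$ be an integer. Let $\mathfrak m_\nu$ be signed measures on functions $w$ with $|w-1|\le1/(2M)$, such that $\sum_\nu\|\mathfrak m_\nu\|\le C$. Put $\widetilde V(\omega)=(\int w^\omega\,d\mathfrak m_\nu)_\nu\in\ell^1$. Then there is $\Sigma$ of total mass $1$, supported on $\|\xi\|_\infty\le1$, with $\|\Sigma\|\le C_M$ and
\[
\Big\|\int\Pr_{\xi,w}\,d\Sigma-\Pr^{(t)}\Big\|\le C_M\,\E\|\widetilde V(\omega)\|_1^M+2\,\Pr[\widetilde V(\omega)\text{ does not fit }\omega].
\]
The weights used by $\Sigma$ are products of fewer than $M$ of the given functions.
\end{lemma}

\begin{proof}
Let $\Psi_v$ be the law of $\xi+v$ for $\xi\sim\Psi$. The derivative $\partial_{\nu_1}\cdots\partial_{\nu_l}\Psi$ is a signed product measure on $\{\|\xi\|_\infty\le1\}$. Its norm is at most $C_l$, and its mass is zero for $l\ge1$. Taylor's formula gives
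\begin{equation}\label{eq:taylor}
\|\Psi_v-\mathcal T_v\|\le C_M\|v\|_1^M,\qquad
\mathcal T_v:=\sum_{l<M}\frac{(-1)^l}{l!}\sum_{\nu_1,\dots,\nu_l}v_{\nu_1}\cdots v_{\nu_l}\,\partial_{\nu_1}\cdots\partial_{\nu_l}\Psi .
\end{equation}
This holds first for finitely supported $v$. The case $M=1$ shows that $v\mapsto\Psi_v$ is Lipschitz in total variation, so \eqref{eq:taylor} extends to $\ell^1$.

Let $\star$ denote the image of a product of measures under pointwise multiplication of functions. The empty product is the unit mass at $w\equiv1$. Define
\[
\Sigma=e^{\int(w-1)d\mu}\sum_{l<M}\frac{(-1)^l}{l!}\sum_{\nu_1,\dots,\nu_l}(\partial_{\nu_1}\cdots\partial_{\nu_l}\Psi)\otimes(\mathfrak m_{\nu_1}\star\cdots\star\mathfrak m_{\nu_l}).
\]
Its weights take values in $[1/2,2]$, and $\|\Sigma\|\le C_M$. Since $(ww')^\omega=w^\omega w'^\omega$, the signed joint law of $(\omega,\xi)$ under $\Sigma$ is $\Pr(d\omega)\,\mathcal T_{\widetilde V(\omega)}(d\xi)$. In particular $\Sigma$ has mass $1$. By \eqref{eq:taylor}, this law is within $C_M\E\|\widetilde V\|_1^M$ of $\Pr(d\omega)\,\Psi_{\widetilde V(\omega)}(d\xi)$. Under the latter, the observed values are $F_\xi(u)+F_{\widetilde V(\omega)}(u)$ with $\xi\sim\Psi$ independent of $\omega$. They equal $F_\xi(u)+t\iota$ whenever $\widetilde V(\omega)$ fits $\omega$.
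\end{proof}

Next we describe functions of $\omega$ that can be written as such mixtures. For $G$ on $\calX^{j+1}$, let $\|G\|_\otimes$ be the infimum of $\|\mathfrak n\|$ over representations
\[
G(x_0,\dots,x_j)=\int g_0(x_0)\cdots g_j(x_j)\,d\mathfrak n(g_0,\dots,g_j),\qquad|g_i|\le1,
\]
with complex $g_i$ and $\mathfrak n$. This norm dominates the supremum norm and is submultiplicative. For $\ell^1$-valued $G$ we sum the norms of the coordinates. Fourier inversion shows that, for any scalars $\lambda_i$,
\begin{equation}\label{eq:wiener}
\big\|\Phi\big(\lambda_1(u_1-u_0),\dots,\lambda_l(u_l-u_0)\big)\big\|_\otimes\le\|\widehat\Phi\|_{L^1}.
\end{equation}
The bound does not depend on the scales $\lambda_i$. This is where rough densities are used.

\begin{lemma}\label{lem:realize}
Let $0<\kappa<1$ and $J\ge1$. For $0\le j<J$, let $G_j$ be a real function on $\calX^{j+1}$ that vanishes unless $x_0$ has label $1$. There is a signed measure $\mathfrak m$ on functions $w$ with $|w-1|\le\kappa$ such that
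\[
\|\mathfrak m\|\le(C/\kappa)^{3J}\sum_j\|G_j\|_\otimes,
\]
and $\widetilde G(\omega)=\int w^\omega d\mathfrak m$ has the following properties.
\begin{enumerate}
\item[(a)] If $1\le|\omega|\le J$, then $\widetilde G(\omega)$ is the average of $G_{|\omega|-1}$ over all orderings of $\omega$.
\item[(b)] If $\omega$ has no point of label $1$, then $\widetilde G(\omega)=0$.
\item[(c)] Suppose that $G_0=0$ and each $G_j$ vanishes unless $|u_1-u_0|\le h$. Then $\mathfrak m$ can be chosen so that $\widetilde G(\omega)=0$ unless some point of label $1$ has another point within distance $3\sqrt d\,h$.
\end{enumerate}
Properties (b) and (c) hold for configurations of every size.
\end{lemma}

\begin{proof}
Splitting factors into real and imaginary parts costs at most $2^J$. By linearity, it therefore suffices to treat one real product $g_0\otimes\cdots\otimes g_j$, where we may take $g_0=0$ on label $0$. Let $\varepsilon_1,\dots,\varepsilon_j$ be independent uniform signs. Put $\bar g=j^{-1}\sum_{i\ge1}\varepsilon_ig_i$, with $\bar g=0$ if $j=0$, and
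\[
w=z_0+z_1g_0+z_2\bar g .
\]
Then $w^\omega$ is a polynomial of degree $|\omega|$ in $(z_0,z_1,z_2)$. Its coefficient of $z_0^0z_1z_2^j$ is
\[
{\bf 1}\{|\omega|=j+1\}\sum_{x_0\in\omega}g_0(x_0)\prod_{x\ne x_0}\bar g(x).
\]
Multiply this by $\varepsilon_1\cdots\varepsilon_j\,j^j/(j+1)!$, which has modulus at most $e^j$, and average over the signs. For $|\omega|=j+1$, the result is the average of $g_0\otimes\cdots\otimes g_j$ over the orderings of $\omega$.

Consider an interval of length $2\kappa/3$ in $[-2,2]$. By Lagrange interpolation at $J+1$ equally spaced nodes, each coefficient of a polynomial of degree at most $J$ is a linear combination of its values at the nodes. The absolute sum of the multipliers is at most $6^J(3J/2\kappa)^J/J!\le(C/\kappa)^J$. Apply this in each variable, with $|z_0-1|,|z_1|,|z_2|\le\kappa/3$. This gives (a) and the norm bound. The combination in $z_1$ annihilates constants, which gives (b).

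For (c), let $[u]=\lfloor u/h\rfloor\in\mathbb Z^d$, and let $(\varepsilon'_o)_{o\in\mathbb Z^d}$ be further independent signs. The support condition gives
\[
G_j=\sum_{o\in\{-1,0,1\}^d}\E\big[\varepsilon'_{[u_0]+o}\,\varepsilon'_{[u_1]}\big]\,G_j .
\]
Absorb these two signs into $g_0$ and $g_1$ before applying the construction. This costs a factor $3^d$. Now $w(x)$ is an affine function of $\varepsilon'_{[u]+o}$ and $\varepsilon'_{[u]}$. If no other point is within $3\sqrt d\,h$ of $x$, these signs occur in no other factor of $w^\omega$. Averaging over them then removes the term $z_1g_0(x)$. If all points of label $1$ are isolated in this sense, the averaged product does not depend on $z_1$, and so $\widetilde G(\omega)=0$.
\end{proof}

We now construct the interpolants. Let $\zeta$ be a smooth nonincreasing function that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For $h\in\R^d\setminus\{0\}$ define the partition of unity
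\[
\zeta_0(h)=1-\zeta(|h|),\qquad\zeta_a(h)=\zeta(2^{a-1}|h|)-\zeta(2^a|h|),\quad a\ge1 .
\]
On the support of $\zeta_a$ we have $|h|\ge2^{-a-1}$, and also $|h|\le2^{1-a}$ if $a\ge1$.

Given $x_0,\dots,x_j$ with distinct positions, assign independently to each $i\ge1$ the \emph{level} $a$ with probability $\zeta_a(u_i-u_0)$. Sort the indices by decreasing level, breaking ties by index. The \emph{type} $\sigma$ of the assignment records the first $\min\{j,\bar k\}$ indices and their levels. Denote these levels by $a_1\ge\dots\ge a_{\bar k}$, padded with zeros, and the corresponding displacements from $u_0$ by $h_1,h_2,\dots$. Put
\[
a_*=a_{\bar k},\qquad A=a_2+\dots+a_{\bar k}.
\]
Let $W_\sigma(x_0,\dots,x_j)$ be the probability of type $\sigma$, so that $\sum_\sigma W_\sigma=1$. It is a product of one factor per index. A listed index contributes $\zeta_{a_l}(h_l)$. An unlisted index contributes $\sum_{a\le a_*}\zeta_a$ or $\sum_{a<a_*}\zeta_a$, evaluated at its displacement. These sums telescope, so every factor has tensor norm at most $C$ by \eqref{eq:wiener}.

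Where $W_\sigma>0$, the function
\begin{equation}\label{eq:phi}
\phi_\sigma(u)=\zeta(2^{a_*+1}|u-u_0|)\prod_{l:\,a_l>a_*}\Big(1-\frac{\langle u-u_0,h_l\rangle}{|h_l|^2}\Big)
\end{equation}
equals $1$ at $u_0$ and vanishes at $u_1,\dots,u_j$.

Using only \eqref{eq:phi} would lose logarithmic factors. To avoid this, we define a variant that removes the two nearest points with one hyperplane. Let $\bar h_l=2^{a_l}h_l$, and let $\Gamma$ be the Gram determinant of $\bar h_1,\bar h_2$. If $a_2>a_*$ and $0<\vartheta\le1$, obtain $\phi_{\sigma,\vartheta}$ from \eqref{eq:phi} by replacing the factors $l=1,2$ with
\[
\big(1-\zeta(\Gamma/\vartheta^2)\big)\big(1-\langle u-u_0,\,2^{a_1}\bar h_1^*+2^{a_2}\bar h_2^*\rangle\big).
\]
Here $\bar h_1^*,\bar h_2^*$ is the dual basis of $\bar h_1,\bar h_2$ in their span. The function $\phi_{\sigma,\vartheta}$ has the same interpolation property provided $\Gamma\ge\vartheta^2$. If $a_2=a_*$, set $\phi_{\sigma,\vartheta}=\phi_\sigma$.

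Each of these functions $\phi$ agrees on $[0,1]^d$ with its $2\pi$-periodization. The Fourier series of the latter defines a sequence $\mathsf c(\phi)\in\ell^1$ with $F_{\mathsf c(\phi)}=\phi$ on $[0,1]^d$.

\begin{lemma}\label{lem:cost}
There is $C_1=C_1(d,k)$ such that, as functions of $(x_0,\dots,x_j)$,
\[
\|W_\sigma\mathsf c(\phi_\sigma)\|_\otimes\le C^{j+1}2^{a_1+A-a_*},\qquad
\|W_\sigma\mathsf c(\phi_{\sigma,\vartheta})\|_\otimes\le C^{j+1}2^{a_1+A-a_2}\vartheta^{-C_1}.
\]
\end{lemma}

\begin{proof}
Let $y=2^{a_*}(u-u_0)$. The $l$-th affine factor of \eqref{eq:phi} equals
\[
2^{a_l-a_*}\big(2^{a_*-a_l}-\langle y,\bar h_l\rangle/|\bar h_l|^2\big),
\]
and $\zeta_{a_l}(h_l)$ confines $\bar h_l$ to $\{1/2\le|\bar h_l|\le2\}$. Therefore
\[
\phi_\sigma(u)\prod_{l:\,a_l>a_*}\zeta_{a_l}(h_l)=S\,\Phi\big(y,(\bar h_l)_{a_l>a_*}\big),\qquad S=2^{a_1+A-\bar ka_*},
\]
where $\Phi$ has support in a fixed ball and its derivatives of each order are uniformly bounded. The Fourier coefficient in $u$ at frequency $\mathsf n$ is $S2^{-da_*}e^{-i\mathsf n\cdot u_0}$ times a constant multiple of the partial Fourier transform of $\Phi$ in $y$ at $2^{-a_*}\mathsf n$. By \eqref{eq:wiener}, its tensor norm is at most
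\[
CS\,2^{-da_*}(1+2^{-a_*}|\mathsf n|)^{-\bar k-d}.
\]
Multiplying by $(1+|\mathsf n|)^{\bar k-1}$ and summing over $\mathsf n$ gives $CS2^{(\bar k-1)a_*}=C2^{a_1+A-a_*}$. The other factors of $W_\sigma$ cost at most $C^j$. This proves the first bound, and the second when $a_2=a_*$.

If $a_2>a_*$, the new affine factor is $2^{a_1-a_*}(2^{a_*-a_1}-\langle y,\bar h_1^*+2^{a_2-a_1}\bar h_2^*\rangle)$. Hence $S$ is replaced by $S2^{a_*-a_2}$. The dual vectors are polynomials divided by $\Gamma$, and the cutoff vanishes for $\Gamma\le\vartheta^2/2$. The preceding estimate uses a fixed number of derivatives of $\Phi$, and these are now at most $C\vartheta^{-C_1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mask}]
Choose the integer $a_{\max}\ge0$ with $1/2<t2^{a_{\max}}\le1$. For a type $\sigma$ put $s=a_{\max}-a_1$. Fix $\eta_0\in(0,1/2)$ so small that
\[
\eta_0-(1-\eta_0)/\bar k+3C_1\eta_0\le-\eta_0 .
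\]
We \emph{retain} the types with $s\ge0$ and $A\le(1+\eta_0)s$. For a retained type let
\[
\phi_\sigma'=\begin{cases}\phi_\sigma,&A\le(1-\eta_0)s,\\ \phi_{\sigma,\vartheta_s}\ \text{ with }\vartheta_s=2^{-3\eta_0s},&\text{otherwise.}\end{cases}
\]
In the second case $a_2\ge A/\bar k>(1-\eta_0)s/\bar k$. In both cases Lemma \ref{lem:cost} gives
\begin{equation}\label{eq:cost}
t\,\|W_\sigma\mathsf c(\phi'_\sigma)\|_\otimes\le C^{j+1}2^{-\eta_0s}.
\end{equation}
For $0\le s\le a_{\max}$ define
\begin{equation}\label{eq:V}
V_s(\omega)=t\sum_{x_0\in\omega:\ \iota_0=1}\ \operatorname{avg}\sum_{\sigma}W_\sigma\mathsf c(\phi'_\sigma),\qquad V=\sum_sV_s .
\end{equation}
The average is over the orderings of $\omega\setminus\{x_0\}$, and the inner sum is over the retained types with the given $s$.

\smallskip\noindent\underline{The sequence $V$ usually fits.}
It fits $\omega$ unless, for some point of label $1$ and some ordering, a type with $W_\sigma>0$ is either not retained, or uses the hyperplane and has $\Gamma<\vartheta_s^2$. By the Mecke formula, given levels $(a_1,\dots,a_{\bar k})$ occur in such a type with $W_\sigma>0$ with probability at most
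\begin{equation}\label{eq:typeprob}
C\mu_12^{-d(a_1+A)}\le C\mu_1t^d2^{d(s-A)} .
\end{equation}
The constraint $\Gamma<\vartheta_s^2$ confines $\bar h_2$ to a $2\vartheta_s$-neighborhood of a line, and multiplies this bound by $C\vartheta_s^{d-1}$. At most $(A+1)^{\bar k}$ level sequences have given $s$ and $A$. Hence the probability that $V$ does not fit is at most $C\mu_1t^d$ times
\[
\sum_{s<0}2^{ds}+\sum_{s\ge0}\ \sum_{A>(1+\eta_0)s}(A+1)^{\bar k}2^{d(s-A)}+\sum_{s\ge0}(2s+1)^{\bar k}\,2^{d\eta_0s-3(d-1)\eta_0s}.
\]
All three series converge, the last because $d\ge2$.

\smallskip\noindent\underline{Representation by weights.}
Let $M=\lceil4d/\eta_0\rceil$ and $\kappa=1/(2M)$. For configurations of $j+1$ points, there are at most $(j+1)^{\bar k}(2s+1)^{\bar k}$ retained types with a given $s$. By \eqref{eq:cost}, $V_s$ is the average over orderings of functions $G_j$ with
\[
\|G_j\|_\otimes\le C^{j+1}(s+1)^{\bar k}2^{-\eta_0s}.
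\]
If $s<a_{\max}$, then $a_1\ge1$. In that case permute the arguments of each term so that its first listed point is $x_1$. This leaves the average unchanged, and Lemma \ref{lem:realize}(c) applies with $h=4t2^s$.

Apply Lemma \ref{lem:realize} to each coordinate of $V_s$, with $J=J_s=1+\lfloor\eta_1s\rfloor$. If the constant $\eta_1>0$ is small enough, we obtain mixtures $\widetilde V_s$ whose measures have total norm at most
\[
(C/\kappa)^{3J_s}(s+1)^{\bar k}2^{-\eta_0s}\le C2^{-\eta_0s/2}.
\]
Thus $\widetilde V=\sum_s\widetilde V_s$ satisfies the hypothesis of Lemma \ref{lem:reduce}.

\smallskip\noindent\underline{Error terms.}
For $s<a_{\max}$, let $\mathcal E_s$ be the event that a point of label $1$ has another point within $12\sqrt d\,t2^s$. Let $\mathcal E_{a_{\max}}$ be the event that there is a point of label $1$. Both $V_s$ and $\widetilde V_s$ vanish off $\mathcal E_s$. For nondecreasing $\Phi\ge0$, the Mecke formula gives
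\begin{equation}\label{eq:Es}
\E\big[{\bf 1}_{\mathcal E_s}\Phi(|\omega|)\big]\le C\mu_1t^d2^{ds}\,\E\,\Phi(|\omega|+2).
\end{equation}
The variable $|\omega|$ is Poisson with mean at most $2$, so its tail decays faster than any exponential. Since $\widetilde V_s=V_s$ when $|\omega|\le J_s$,
\[
\Pr[\widetilde V\ne V]\le C\mu_1t^d\sum_{s\ge0}2^{ds}\,\Pr[|\omega|+2>\eta_1s]\le C\mu_1t^d .
\]
Finally, $\|\widetilde V_s(\omega)\|_1\le C2^{-\eta_0s/2}2^{|\omega|}{\bf 1}_{\mathcal E_s}$. Minkowski's inequality, \eqref{eq:Es} and $d/M\le\eta_0/4$ give
\[
\big(\E\|\widetilde V\|_1^M\big)^{1/M}\le C(\mu_1t^d)^{1/M}\sum_{s\ge0}2^{-\eta_0s/4}.
\]
Lemma \ref{lem:reduce} completes the proof.
\end{proof}

\subsection{Lower bounds in Section \ref{sec:theory}}\label{app:lower}

All lower bounds use the following setting. Fix a smooth convex closed hypersurface $\calM_0\subset\R^{d+1}\subset\R^m$ that contains $[-1,2]^d\times\{0\}$. For a real function $f$ supported in $(0,1)^d$, let $\calM_f$ be obtained by replacing the flat unit cube with the graph of $f$. If $f$ and $g$ have sufficiently small $\calH^k$ norms and $L\ge L_0(d,k)$, then $\calM_f$ satisfies Assumption \ref{as:M}, and
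\[
\dist\big((u,g(u)),\calM_f\big)\ge|g(u)-f(u)|/2 .
\]
Given $w:\calM_0\to[1/2,2]$, normalize $w\,dV$ and lift it to $\calM_f$. The resulting law $P_{f,w}$ belongs to $\calP_0$. For $w\equiv1$ its density is proportional to $(1+|\nabla f|^2)^{-1/2}$, so it belongs to $\calP_\beta$ for all $\beta\le k-1$.

We take $P=P_{f,w_0}$ and $Q=P_{g,w_1}$. We replace the samples with the lifts of Poisson processes of intensities $4Nw_0\,dV$ and $4nw_1\,dV$. Except with probability $Ce^{-cn}$ these have at least $N$ and $n$ points, and uniform subsampling then recovers \eqref{eq:setup}. So it suffices to bound the total variation distance between the Poisson experiments.

Partition $[0,1]^d$ into cells of side $b=1/\lceil(4N)^{1/d}\rceil$. After a cell is rescaled to $[0,1]^d$, its base intensities are $\mu_0=4Nb^d\le1$ and $\mu_1=4nb^d\le1$. Fix a smooth function $0\le\chi\le1$, compactly supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. To \emph{place} a function $F$ in a cell means to use the graph of $c_1b^k\chi F$ there, where $\chi F$ is evaluated in the rescaled coordinate. If the placed functions are bounded in $\calH^k$ and the constant $c_1$ is small, the resulting manifold is admissible.

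\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $c'$ be a small constant. We will choose $c$ much smaller than $c'$.

\smallskip\noindent\underline{Case 1: $n\rho\le c'$.} Take $f=0$ and unit weights. Let $g$ be a multiple of $\chi$ rescaled to a cube of side $C\rho^{1/d}$, with height $2\epsilon$. The conditions $\rho\le c$ and $\epsilon\le c\rho^{k/d}$ make $g$ admissible, and $Q\{\dist(\cdot,\calM)\ge\epsilon\}\ge\rho$. Since $\|Q^{\otimes n}-P^{\otimes n}\|\le Cn\rho$, the power is at most $2\al$ when $c'$ is small. This case works for all $d\ge1$ and within $\calP_\beta$.

\smallskip\noindent\underline{Case 2: $n\rho>c'$.} Then $N^k\epsilon^d\le c/c'$, so $t:=2\epsilon/(c_1b^k)\le1$. Take $\Sigma$ from Proposition \ref{prop:mask}, with Jordan decomposition $\Sigma_+-\Sigma_-$. Put $Z=\|\Sigma_+\|=1+\|\Sigma_-\|$, which is at most a constant $C_2$. We define two priors for a cell.
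\begin{itemize}
\item Under the first, draw $(\xi,w)$ from $\Sigma_+/Z$. Place $F_\xi$ for both manifolds, and use the weights $w_\iota=w(\cdot,\iota)$.
\item Under the second, the cell is \emph{shifted} with probability $1/Z$. In that case draw $\xi\sim\Psi$, place $F_\xi$ for $\calM$ and $F_\xi+t$ for $\calN$, and use unit weights. Otherwise proceed as under the first prior, with $(\xi,w)$ drawn from $\Sigma_-/\|\Sigma_-\|$.
\end{itemize}
The observations in the cell are a function of the data of Section \ref{sec:lower}. The two laws of those data differ by $Z^{-1}(\int\Pr_{\xi,w}\,d\Sigma-\Pr^{(t)})$, which has norm at most $C\mu_1t^d$.

Each shifted cell puts $Q$-mass at least $c_2b^d$ at distance at least $\epsilon$ from $\calM$, for a constant $c_2$. Use the priors independently on
\[
N_0=\big\lceil 2C_2\rho/(c_2b^d)+12C_2\big\rceil\le b^{-d}
\]
cells, and leave the rest of $\calM_0$ unchanged with unit weights. The first prior is supported on the null hypothesis. Under the second, at least $N_0/(2C_2)$ cells are shifted with probability at least $1-e^{-N_0/(8C_2)}\ge3/4$. On that event $Q\{\dist(\cdot,\calM)\ge\epsilon\}\ge\rho$.

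The two laws of the samples differ in total variation by at most
\[
CN_0\mu_1t^d+Ce^{-cn}\le C(n\rho+1)N^k\epsilon^d+Ce^{-cn}.
\]
This is at most $\al/2$ when $n$ is large and the constant in the theorem is small. A test of level $\al$ therefore rejects with probability at most $3\al/2$ under the second prior. Hence its power is at most $2\al$ at some point of the event above.
\end{proof}

\begin{proof}[Proof of the lower bound in Corollary \ref{cor:rate}]
The alternatives just constructed have $D_r\ge\epsilon\rho^{1/r}$. Case 1, with $\rho\sim1/n$ and $\epsilon\sim n^{-k/d}$, gives the term $n^{-k/d-1/r}$. For $d=1$ this term dominates. For $d\ge2$, Theorem \ref{thm:lower} with $\rho\sim1$ and $\epsilon\sim N^{-k/d}n^{-1/d}$ gives the other term.
\end{proof}

\subsection{Proofs in Section \ref{sec:smooth}}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Fix a bin $B\subset\mathcal B$, and let $z_B$ be the value of $f-\widehat f$ at its center. Put $F=(f-\widehat f-z_B)/\gamma_\perp$ and $G=(g-\widehat f-z_B)/\gamma_\perp$. By Lemma \ref{lem:pilot} and the definition of $\mathcal B$, both are bounded by $C$ on $B$.

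Let $e=\gamma^k/\gamma_\perp+\gamma^\beta\le2$. Each of $F,G,p,q$ is bounded and is within $Ce$ of a polynomial of degree $\underline k$ on $B$. Hence any product of at most three of them is within $Ce$ of a polynomial of degree $3\underline k$. Write $\Pi^\perp=I-\Pi_\gamma$, acting on $L^2(B)$. Expanding the square gives
\begin{align*}
&\iint_{B\times B}\Pi_\gamma(u,u')|F(u)-G(u')|^2p(u)q(u')\,du\,du'-\int_B|F-G|^2pq\\
&\qquad=-\langle\Pi^\perp(|F|^2p),\Pi^\perp q\rangle+2\langle\Pi^\perp(Fp),\Pi^\perp(Gq)\rangle-\langle\Pi^\perp p,\Pi^\perp(|G|^2q)\rangle .
\end{align*}
The right side has modulus at most $Ce^2\gamma^d$. Multiplying by $\gamma_\perp^2$ and summing over bins bounds the bias.

The restricted kernel is at most $C\gamma_\perp^2\gamma^{-d}$ in modulus, and it vanishes unless its arguments share a bin. So its second moment is at most $C\gamma_\perp^4\gamma^{-d}$, and both of its conditional means are at most $C\gamma_\perp^2$ in modulus. The variance of the two-sample $U$-statistic is thus at most $C\gamma_\perp^4\{(Nn\gamma^d)^{-1}+N^{-1}+n^{-1}\}$. The first term dominates because $N\gamma^d\le C$ and $n\le N$.
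\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Let $\lambda=\gamma/b$. By \eqref{eq:gamma},
\[
\lambda\le Cn^{-1/(d+4k-4)},\qquad n\lambda^d\sim Nn\gamma^d\ge c,\qquad\gamma^k+\gamma_\perp\gamma^\beta\le C\epsilon_\gamma .
\]
So the bias and the standard deviation in Lemma \ref{lem:moments} are at most $C\epsilon_\gamma^2$. Under the null, $\delta=0$ and the lemma applies to the whole statistic. Chebyshev's inequality, a union bound over charts and Theorem \ref{thm:power} give the level for large $C_{\rm thres}$.

Since $d\ge5$, $\epsilon_\gamma$ decreases in $\gamma$. It therefore has the order of the sum of the first two terms in the theorem. If $\beta\ge\beta_*$ and $N\ge n$, the first entry in \eqref{eq:gamma} is the minimum, and the middle term can be dropped.

For the power, we may assume the regular case and that $I_{\rm ch}\le A_0$ in all charts, as in the proof of Corollary \ref{cor:rate}. Call a bin \emph{high} if $\sup|\delta|>A_1\gamma_\perp$ on it, whether or not its cell is good. Take $A_1\ge C_0$, and note that $\gamma_\perp=\lambda b^k\ge\gamma^k$. For large $n$, Lemma \ref{lem:remez} shows that $t\ge A_1\lambda/4$ on a fraction $c_0$ of each high bin. The union $U$ of the high bins thus satisfies
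\[
|U|\le C/(A_1^dn\lambda^d).
\]
The expected number of cross-sample pairs that share a high bin is at most $CNn\gamma^d|U|\le CA_1^{-d}$. Fix $A_1$ so that this is at most $\al/5$. Then $\widehat T[K_\gamma]=\widehat T_{\mathcal B}$ with probability at least $1-\al/5$. H\"older's inequality also gives
\[
b^{2k}\int_Ut^2\le b^{2k}(A_0/n)^{2/d}|U|^{1-2/d}\le\frac{C\gamma_\perp^2}{n\lambda^d}\le C\epsilon_\gamma^2 .
\]
Combine this with \eqref{eq:split} and $r\le2$. If the constant in the theorem is large, some chart has $\int_{\Omega\setminus U}|\delta|^2\ge C_3\epsilon_\gamma^2$, with $C_3$ as large as we wish. By Lemma \ref{lem:pilot} and Markov's inequality, at least half of this integral lies in good cells with probability at least $1-\al/5$. Lemma \ref{lem:moments} and Chebyshev's inequality then give $\widehat T_{\mathcal B}>t_{\rm thres}$ with conditional probability at least $1-\al/5$.
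\end{proof}

Parts (i) and (ii) of Theorem \ref{thm:smooth-lower} use random signs, as in \cite{IS}, together with the following bound. Here $d_{\rm Hel}$ is the $L^2$ distance between square roots of densities.

\begin{lemma}\label{lem:hell}
If $v\in\ell^1$ is random, takes finitely many values and has mean zero, then $d_{\rm Hel}^2(\E\Psi_v,\Psi)\le C\,\E\|v\|_1^4$.
\end{lemma}

\begin{proof}
By the continuity of $v\mapsto\Psi_v$, we may work in finitely many coordinates. Let $G$ be the tensor power of $\psi$, so that $G^4$ is the density of $\Psi$. Put $D=G(\cdot-v)-G$ and $S=(\E D^4)^{1/4}$. The first and second partial derivatives of $G$ have $L^4$ norms at most $C$. Since $\E v=0$, this gives
\[
\|S\|_{L^4}^4\le C\,\E\|v\|_1^4,\qquad\|\E D\|_{L^4}\le C\,\E\|v\|_1^2 .
\]
Pointwise, we have
\[
|\E(G+D)^4-G^4|\le4G^3|\E D|+C(G^2+S^2)S^2,\qquad\sqrt{\E(G+D)^4}+G^2\ge c(G^2+S^2).
\]
Dividing gives $|\sqrt{\E(G+D)^4}-G^2|\le C(G|\E D|+S^2)$. Square, integrate and use $\|G\|_{L^4}=1$.
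\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth-lower}(i) and (ii)]
The term $n^{-k/d-1/r}$ comes from Case 1 in Appendix \ref{app:lower}. For the other term, use the setting of that appendix with unit weights. Divide each rescaled cell into bins $B$ of side $\lambda$, and let $\chi_B$ be $\chi$ rescaled to $B$. With $t=\lambda^k$ and independent uniform signs $\varepsilon_B$, the function $G=t\sum_B\varepsilon_B\chi_B$ is bounded in $\calH^k$.

Independently in each cell, draw the signs and $\xi\sim\Psi$, and place $F_\xi+G$ for $\calM$. For $\calN$, place $F_\xi+G$ under the null and $F_\xi-G$ under the alternative. Every such alternative has $D_r\ge cb^kt$.

Condition on the configuration $\omega$ in a cell. Let $\omega'$ consist of its points in bins that contain both labels. The contribution of $G$ at the other points is independent of the rest, and it has the same law under both hypotheses. For $x=(u,\iota)\in\omega$, define
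\[
\phi_x=\zeta(2|\cdot-u|)\prod_{x'\in\omega\setminus\{x\}}\Big(1-\frac{\langle\cdot-u,\,u'-u\rangle}{|u'-u|^2}\Big).
\]
This function is $1$ at $u$ and $0$ at the other points. Bounding its derivatives up to order $\bar k+d$ gives
\[
\|\mathsf c(\phi_x)\|_1\le C^{|\omega|}\prod_{x'\ne x}|u'-u|^{-1}.
\]
Under either hypothesis, the contribution of $G$ at the points of $\omega'$ can be produced by adding to $\xi$ a mean-zero combination of the $\mathsf c(\phi_x)$, $x\in\omega'$, with coefficients bounded by $t$. Apply Lemma \ref{lem:hell} to both hypotheses and use the triangle inequality. The conditional squared Hellinger distance is at most
\[
C\min\Big\{1,\Big(t\sum_{x\in\omega'}\|\mathsf c(\phi_x)\|_1\Big)^4\Big\}\le C^{|\omega|}\,t^a\sum_{x\in\omega'}\prod_{x'\ne x}|u'-u|^{-a},\qquad0<a\le4 .
\]
Each point of $\omega'$ has a point of the other label within $\sqrt d\,\lambda$. For $a<d$ the function $|h|^{-a}$ is locally integrable, so the Mecke formula bounds the expectation by $C_a\mu_1t^a\lambda^{d-a}$. Summing over the independent cells, the squared Hellinger distance between the two experiments is at most $C_ant^a\lambda^{d-a}$.

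For $d\ge5$, take $a=4$ and let $\lambda$ be a small multiple of $n^{-1/(d+4k-4)}$. For $d\le4$, take $1/a=1/d+\varsigma$ and let $t$ be a small multiple of $n^{-1/a}$. In both cases the distance is small, which proves (i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth-lower}(iii)]
Fix $\varsigma'\in(0,1/4)$. Constants in the error estimates may depend on it. We repeat Case 2 of Appendix \ref{app:lower} on all cells, with smaller cells and H\"older weights. Take
\[
b\sim2^{-a_{\max}}\sim n^{-(1+\varsigma')/d},\quad t=n^{-\varsigma'}b,\quad J=\lceil2/\varsigma'\rceil,\quad M=\lceil4/\varsigma'\rceil,\quad\kappa=\frac{b^\beta}{2M},
\]
where $\beta\le\min\{1/J,k-1\}$. Then $\mu_0=\mu_1\sim n^{-\varsigma'}$.

Define $V$ as in \eqref{eq:V}, but use $\phi_\sigma$ throughout and retain all types with $a_1+A\le a_{\max}$. By the first bound in \eqref{eq:typeprob}, $V$ fails to fit with probability at most $C\mu_1(\log n)^{\bar k}b^d$.

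In the representations of Lemma \ref{lem:cost}, each factor $g_i$ is an exponential $e^{i\mathsf t_i\cdot u}$, whose $\calH^\beta$ norm is at most $C(1+|\mathsf t_i|)^\beta$. Each frequency $\mathsf t_i$ is a linear combination, with coefficients at most $C/b$, of Fourier variables in which the representing measure decays rapidly. For configurations of at most $J$ points, normalizing all factors to have $\calH^\beta$ norm at most $1$ therefore costs at most $Cb^{-\beta J}$.

Apply Lemma \ref{lem:realize} to these representations, without part (c). The functions it constructs satisfy $\|w(\cdot,\iota)-1\|_{\calH^\beta}\le\kappa$. If $\beta$ is small and $n$ is large, then
\[
\sum_\nu\|\mathfrak m_\nu\|\le Cn^{-\varsigma'}(\log n)^{\bar k}b^{-4\beta J}\le n^{-\varsigma'/2}.
\]
Hence $\E\|\widetilde V\|_1^M\le Cn^{-2}$, and $\Pr[\widetilde V\ne V]\le\Pr[|\omega|>J]\le Cn^{-2}$. Lemma \ref{lem:reduce} gives a measure $\Sigma$ of bounded norm whose error, summed over the $b^{-d}$ cells, tends to zero. Its weights satisfy $\|w(\cdot,\iota)-1\|_{\calH^\beta}\le(1+\kappa)^M-1\le b^\beta$.

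It remains to join the weights across cells. Fix a smooth function $0\le\chi_1\le1$, compactly supported in $(0,1)^d$ and equal to $1$ on the support of $\chi$. Replace every weight $w$ by $1+\chi_1(w-1)$. On the observations, this amounts to keeping each point with probability $\chi_1$ and adding an independent Poisson process of intensity $(1-\chi_1)\mu$ at height zero. It therefore cannot increase the total variation distance.

After rescaling, the joined weights have $\calH^\beta$ norms bounded in terms of $d$ alone. So all the distributions belong to $\calP_\beta$. With probability tending to one, a fixed fraction of the cells is shifted under the second prior, and then
\[
D_r\ge cb^kt\ge c\,n^{-\varsigma'-(1+\varsigma')(k+1)/d}.
\]
Taking $\varsigma'$ small proves (iii).
\end{proof}

\end{document}
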